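\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{Rq}[theo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}

\title[Covariance on low-rank directions]{Estimating the covariance of random matrices on low-rank directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an isotropic $n\times m$ random matrix and $d=n+m$. Suppose that $A$ has norm $O(\sqrt d)$ and satisfies a fourth moment regularity condition. We show that, for $r\leqslant\sqrt d$, $O(\varepsilon^{-2}rd\log\log d)$ independent copies estimate the covariance of $A$ within $\varepsilon$ on all matrices of rank $r$. In particular, $O(\varepsilon^{-2}n\log\log n)$ samples from any unitary $2$-design form an $\varepsilon$-randomizing channel in operator norm, where earlier bounds carried a power of $\log n$. The iterated logarithm is necessary for the Clifford group in prime dimension. For $t$-designs it can be replaced by $1+\log\log n/\log t$, which is bounded when $t$ is a power of $\log n$. The proof uses a potential with many barriers. It also gives a sharp Khintchine inequality for centered isotropic matrices of norm $O(\sqrt d)$.
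\end{abstract}

\maketitle

\section{Introduction}

For many distributions, the covariance matrix can be estimated from a number of samples proportional to the dimension. This was proved for log-concave vectors by Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}. Srivastava and Vershynin \cite{SV} proved it under a regularity condition on projections, by randomizing the barrier method of \cite{BSS}, and Tikhomirov \cite{Ti} under moment and boundedness conditions. Youssef \cite{Y} carried the barrier argument over to positive semidefinite matrices of any rank. If $B$ is $n\times n$, has mean $I_n$ and satisfies his condition $(MSR)$ on the tails of the corners $\|PBP\|$, then $C(\varepsilon)n$ copies estimate $\E B$. Taking $B$ proportional to $AA^*$, one estimates the covariance of a rectangular random matrix $A$.

The matrix $\E AA^*$ is a single value of the covariance map $S\mapsto\E ASA^*$. Here we ask whether about the same number of samples gives all its values at once. Let $A$ be a complex $n\times m$ random matrix, put $d=n+m$ and $\langle A,M\rangle=\Tr(AM^*)$. We call $A$ \emph{isotropic} if $\E|\langle A,M\rangle|^2=\|M\|_{\HS}^2$ for all $M$. For $1\leqslant r\leqslant\min(n,m)$, let $\cM_r$ be the set of $n\times m$ matrices of rank at most $r$ and Hilbert--Schmidt norm one. Given independent copies $A_1,\dots,A_N$ of $A$, set
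$$
\Delta_r=\sup_{M\in\cM_r}\Big|\frac1N\sum_{i=1}^N|\langle A_i,M\rangle|^2-1\Big| .
$$
The inequality $\Delta_1\leqslant\varepsilon$ says exactly that
$$
(1-\varepsilon)\,\E ASA^*\preceq\frac1N\sum_{i=1}^NA_iSA_i^*\preceq(1+\varepsilon)\,\E ASA^*\qquad\text{for every }S\succeq0 .
$$
When $A=\sqrt n\,U$ with $U$ unitary, this is the definition of an $\varepsilon$-randomizing channel \cite{HLSW}. For general $r$, $\Delta_r$ is the restricted isometry constant used in low-rank matrix recovery.

The problem is understood when nets can be used. Gaussian matrices need $C(\varepsilon)rd$ samples \cite{CP}. For Haar unitaries and $r=1$, Aubrun \cite{Au} showed that $Cn/\varepsilon^2$ samples suffice. Since Haar unitaries are expensive to generate, he also considered arbitrary isotropic unitaries, and obtained the bound $Cn\log^6n/\varepsilon^2$. Liu \cite{Liu} obtained $C(\varepsilon)rn\log^6n$ for Pauli matrices. Related results for designs, again with logarithmic factors, appear in \cite{LM,Fu}.

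Isotropy alone cannot remove the logarithm. A Pauli matrix permutes the basis vectors up to phases. Thus for $S=e_1e_1^*$ the matrix $ASA^*$ is uniform on $\{ne_je_j^*\}$, which is the coupon collector example of \cite{Y}, and $cn\log n$ samples are needed. We exclude this by a bilinear strong regularity condition, which bears on the two-sided corners $PAQ$.

\begin{defi}[Property $(BSR)$]\label{def}
Let $A$ be isotropic, let $K\geqslant1$, let $q\geqslant1$ be an integer and put $V=A/(K\sqrt d)$. We say that $A$ satisfies $(BSR)$ of order $q$ with constant $K$ if:
\begin{enumerate}
\item[(i)] $\E|\langle A,M\rangle|^4\leqslant K^4\|M\|_{\HS}^4$ for every $M$;
\item[(ii)] for $\rho\in(0,1]$, all orthogonal projections $P,Q$ of rank at most $\rho d$, and $s=1,\dots,q$,
$$
\Big\|\big(\Tr|PVQ|^{2s}-d\rho^{s+1}\big)_+\Big\|_{L_2}\leqslant\rho .
$$
\end{enumerate}
We write $(BSR*)$ when (ii) holds with $L_4$ in place of $L_2$.
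\end{defi}

For $q=1$, property $(BSR)$ can be checked from fourth moments of the entries. Throughout, $C,c,C_0,\dots$ are positive absolute constants, and $C,c$ may vary between occurrences. Our main result is the following.

\begin{theo}\label{main}
Let $A$ be isotropic and $1\leqslant r\leqslant\min(n,m)$. Assume either that $A$ satisfies $(BSR)$ and $r\leqslant\sqrt d$, or that $A$ satisfies $(BSR*)$, in both cases of order $q$ with constant $K$. Put
\begin{equation}\label{LD}
\Lambda=1+\frac{\log\log(3d/r)}{\log(2q)},\qquad D=rd\Lambda .
\end{equation}
If $N\geqslant D$, then with probability at least $1-1/D-\PP(\max_{i\leqslant N}\|A_i\|>K\sqrt d)$,
$$
\Delta_r\leqslant CK^2\sqrt{D/N}.
$$
\end{theo}

A random $n\times n$ unitary $U$ is a \emph{$t$-design} if, for $j\leqslant t$, every monomial of degree $j$ in the entries of $U$ and degree $j$ in their conjugates has the same mean as under Haar measure. The Clifford groups are $2$-designs, both on qubits and in prime dimension \cite{GAE}.

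\begin{cor}\label{designs}
Let $U$ be a $t$-design in dimension $n\geqslant2$ and $A=\sqrt n\,U$. Assume that $t\geqslant2$ and $r\leqslant\sqrt n$, or that $t\geqslant4$ and $r\leqslant n$. If $\varepsilon\in(0,1)$ and
$$
N\geqslant C\,\frac{rn}{\varepsilon^2}\Big(1+\frac{\log\log(6n/r)}{\log t}\Big),
$$
then $\Delta_r\leqslant\varepsilon$ with probability at least $1-1/(2rn)$.
\end{cor}

At least $rn$ samples are always needed for $\Delta_r<1$, by counting dimensions. So for any fixed $\gamma>0$, designs of order $(\log n)^\gamma$ achieve the optimal dependence on $r$ and $n$. So do random quantum circuits of polylogarithmic size (Remark~\ref{approx}). For $2$-designs the iterated logarithm is the true order, already for the most familiar example.

\begin{theo}\label{lower}
Let $n$ be a sufficiently large prime, let $U$ be uniform on the Clifford group in dimension $n$, and $A=\sqrt n\,U$. If $N\leqslant cn\log\log n$, then $\Delta_1\geqslant1$ with probability at least $1-2\exp(-n^{1/4})$.
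\end{theo}

We do not know whether the dependence on $t$ in Corollary~\ref{designs} is optimal, nor whether the Clifford group on qubits also needs the iterated logarithm.

Our method gives a further inequality, which requires no fourth moment condition.

\begin{theo}\label{khintchine}
Let $A_1,\dots,A_N$ be independent centered $n\times m$ random matrices such that $\|A_i\|\leqslant K\sqrt d$ almost surely and $\E|\langle A_ix,y\rangle|^2\leqslant K^2$ for all unit vectors $x,y$. For all scalars $a_i$,
$$
\E\Big\|\sum_ia_iA_i\Big\|\leqslant CK\sqrt{d\log\log(3d)}\,\Big(\sum_i|a_i|^2\Big)^{1/2}.
$$
The dependence on $d$ cannot be improved.
\end{theo}

The noncommutative Khintchine inequality gives $\log d$ in place of $\log\log d$. For isotropic summands, the results of \cite{BBvH,BvH} remove the logarithm when the coefficients are spread over a sufficiently large power of $\log d$ terms. Theorem~\ref{khintchine} has no such restriction. For example, let $\pi$ be a nontrivial irreducible unitary representation of dimension $n$ of a compact group, and let the $g_i$ be independent and Haar distributed. By Schur orthogonality the theorem applies to $\sqrt n\,\pi(g_i)$, and gives
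$$
\E\Big\|\frac1N\sum_{i=1}^N\pi(g_i)\Big\|\leqslant C\sqrt{\frac{\log\log(6n)}N}.
$$
The matrix Chernoff proof of the Alon--Roichman theorem \cite{LR} gives $\log n$ here.

As in \cite{BSS,SV,Y}, we add one matrix at a time and shift a barrier to keep a potential under control. A single barrier requires bounds on the operator norms of corners, which fourth moments do not provide. We use about $\log\log d$ barriers and allow eigenvalues to cross them. If a proportion $\rho$ of the eigenvalues lies above one barrier, the crossing of the next one is governed by $\rho^2$. This is a matrix form of the layered induction for balanced allocations \cite{ABKU}. Uniformity over $\cM_r$ comes from a selection argument in the spirit of sample compression \cite{LiW}. Treating large and moderate values separately goes back to Bourgain \cite{Bo}, and for the moderate values we follow Catoni--Giulini \cite{CG} and Zhivotovskiy \cite{Zh}.

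Section 2 gives examples of $(BSR)$ and deduces Corollary~\ref{designs}. Section 3 reduces Theorem~\ref{main} to Theorems~\ref{moderate} and~\ref{large}, which are proved in Sections 4 and 5. The second rests on a one-step estimate, Theorem~\ref{step}, proved in Section 6. Section 7 contains the proofs of Theorems~\ref{lower} and~\ref{khintchine}.

\section{Property $(BSR)$ and examples}

\subsection{Variance of quadratic forms}
Suppose that $A$ is isotropic and that every Hermitian form in its entries, with matrix $\Gamma$, has variance at most $L\|\Gamma\|_{\HS}^2$. Rank one forms give (i) with $K^4=1+L$. The form $\|PAQ\|_{\HS}^2$ is given by a projection of rank at most $\rho^2d^2$. Its mean is therefore at most $\rho^2d^2$ and its standard deviation at most $\sqrt L\rho d$. Hence $A$ satisfies $(BSR)$ of order $1$ with this $K$.

\subsection{Unitary designs}

\begin{prop}\label{prop-design}
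Let $U$ be a $t$-design in dimension $n\geqslant2$. Then $\sqrt n\,U$ satisfies $(BSR)$ of order $q$ if $t\geqslant2q$, and $(BSR*)$ of order $q$ if $t\geqslant4q$. In both cases $K$ is an absolute constant.
\end{prop}

\begin{proof}
Suppose first that $U$ is Haar distributed. It satisfies the Poincar\'e inequality $\operatorname{Var}f\leqslant Cn^{-1}\E|\nabla f|^2$ for the Hilbert--Schmidt metric \cite{MM}. Applying it to $f$ and to $(f-\E f)^2$ gives
\begin{equation}\label{poincare}
\|f-\E f\|_{L_4}\leqslant Cn^{-1/2}\big\||\nabla f|\big\|_{L_4}.
\end{equation}
For linear $f$ this yields (i).

Let $f=\Tr|PUQ|^{2s}$, and let $k$ be the larger of the two ranks. We may assume $1\leqslant k\leqslant2\rho n$. We have
$$
|\nabla f|\leqslant2s\big(\Tr|PUQ|^{4s-2}\big)^{1/2}\leqslant2s\|PUQ\|_{\HS}.
$$
By (i), the $L_4$ norm of $\|PUQ\|_{\HS}$ is at most $Ck/\sqrt n$. Thus \eqref{poincare} gives $\|f-\E f\|_{L_4}\leqslant Cs\rho$.

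Next, the bound $\PP(|\langle Ux,y\rangle|>u)\leqslant e^{-(n-1)u^2}$ for unit vectors, together with nets in the ranges of $P$ and $Q$, gives $\E\|PUQ\|^{2s}\leqslant(C(k+s)/n)^s$. If $s\leqslant k$, then $\E f\leqslant C^sd\rho^{s+1}$. If $s>k$, then $\E f\leqslant k\min(1,Cs/n)^s\leqslant Cs\rho$. Since $\Tr|PVQ|^{2s}=(2K^2)^{-s}f$, condition (ii) follows for a large absolute $K$.

We have used only $\E|\langle U,M\rangle|^4$, $\E f$ and $\E(f-\E f)^p$, where $p=2$ or $4$. These quantities, and isotropy, are the same for any $t$-design with $t\geqslant pq$.
\end{proof}

Since $\|\sqrt n\,U\|\leqslant\sqrt d$, Corollary~\ref{designs} follows from Theorem~\ref{main} with $q=\lfloor t/2\rfloor$ or $q=\lfloor t/4\rfloor$.

\begin{Rq}\label{approx}
The proposition and the corollary remain true if $\sqrt n\,U$ is isotropic and the means of the monomials are only within $n^{-6t}$ of their Haar values. Indeed, the absolute values of the coefficients of $(f-\E_{\rm Haar}f)^p$ sum to at most $16n^{4t}$. The resulting error is at most $16n^{-4}\leqslant C\rho^p$, and (i) is treated in the same way.

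When $n$ is a power of two and $t=\max(4,\lceil\log n\rceil)$, random circuits with $(\log n)^{O(1)}$ gates reach this accuracy \cite{BHH}. Multiplying by an independent uniform Pauli matrix preserves the accuracy and makes isotropy exact. We obtain $\varepsilon$-randomizing channels with $Cn/\varepsilon^2$ unitaries, each computed by $(\log n)^{O(1)}$ gates.
\end{Rq}

\section{Proof of Theorem~\ref{main}}

Write each $M\in\cM_r$ as $Y_1Y_2^*$, where $Y_1$ is $n\times r$ with $\|Y_1\|_{\HS}=1$ and $Y_2$ is $m\times r$ with orthonormal columns. For $\sigma\geqslant0$ define
$$
f_\sigma(A,M)=|\langle A,M\rangle|^2+\frac{\sigma}{rd}\|AY_2\|_{\HS}^2+\frac\sigma d\|Y_1^*A\|_{\HS}^2+\frac{\sigma^2}{d^2}\|A\|_{\HS}^2 .
$$
The next two theorems control the moderate and the large values respectively.

\begin{theo}\label{moderate}
Let $A$ be isotropic and satisfy (i). Let $\sigma\in\{1,2,3\}$ and $\tau,u>0$. With probability at least $1-2e^{-u}$, for all $M\in\cM_r$,
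$$
\Big|\frac1N\sum_{i=1}^N\min\big(f_\sigma(A_i,M),\tau\big)-\E f_\sigma(A,M)\Big|\leqslant\frac{CK^4}\tau+\frac{\tau(2rd+u)}N .
$$
\end{theo}

\begin{theo}\label{large}
Under the assumptions of Theorem~\ref{main}, the following holds with probability at least $1-1/(2N)$. If $\max_i\|A_i\|\leqslant K\sqrt d$, then
$$
\sup_{M\in\cM_r}\ \max_{|I|\leqslant D}\ \sum_{i\in I}|\langle A_i,M\rangle|^2\leqslant C_1K^2\sqrt{DN}.
$$
\end{theo}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\tau=(2C_1+15)K^2\sqrt{N/D}$ and $u=3D$. Work on the event where $\max_i\|A_i\|\leqslant K\sqrt d$ and both theorems hold, the first one for $\sigma=1,2,3$. Since $D\geqslant2$, we have $6e^{-3D}+1/(2N)\leqslant1/D$, so this event has the required probability.

Fix $M\in\cM_r$. The norm bound gives $f_\sigma(A_i,M)\leqslant|\langle A_i,M\rangle|^2+15K^2$. Let $I$ index the $\lfloor D\rfloor$ largest values of $|\langle A_i,M\rangle|$. For $i\notin I$, Theorem~\ref{large} gives $|\langle A_i,M\rangle|^2\leqslant2C_1K^2\sqrt{N/D}$, and so $f_\sigma(A_i,M)\leqslant\tau$. Hence
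$$
\sum_{i=1}^N\big(f_\sigma(A_i,M)-\tau\big)_+\leqslant\sum_{i\in I}|\langle A_i,M\rangle|^2\leqslant C_1K^2\sqrt{DN}.
$$
Together with Theorem~\ref{moderate}, this shows that the empirical mean of $f_\sigma(\cdot,M)$ is within $CK^2\sqrt{D/N}$ of its expectation, for $\sigma=1,2,3$. Finally, $f_\sigma$ is quadratic in $\sigma$, so $|\langle A,M\rangle|^2=f_0=3f_1-3f_2+f_3$.
\end{proof}

\section{Proof of Theorem~\ref{moderate}}

We need a version of the truncation lemma of \cite{CG,Zh}.

\begin{lem}\label{trunc}
There is an absolute constant $C_2\geqslant1$ with the following property. If $Z\geqslant0$ has mean $\mu$ and $\E Z^2\leqslant81\mu^2$, then for either sign
$$
\pm\min(\mu,1)\leqslant\E\log(1\pm Z+C_2Z^2).
$$
\end{lem}

\begin{proof}
For $z\geqslant0$ we have $\log(1\pm z+z^2)\geqslant\pm\min(z,1)$ and $z^2/(1\pm z+z^2)\geqslant\min(z^2,1)/3$. Writing $C_2=1+3b$ and using the concavity of the logarithm, we get
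$$
\log(1\pm z+C_2z^2)\geqslant\pm\min(z,1)+\log(1+b)\min(z^2,1).
$$
Since $z-z^2\leqslant\min(z,1)\leqslant z$, we have $|\E\min(Z,1)-\min(\mu,1)|\leqslant81\min(\mu^2,1)$. By the Paley--Zygmund inequality, $\E\min(Z^2,1)\geqslant c\min(\mu^2,1)$. It remains to take $b$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{moderate}]
Let $G_1,G_2$ be independent matrices with standard complex Gaussian entries. Let $\nu_M$ be the law of
$$
\theta=(\theta_1,\theta_2)=\Big(Y_1+\sqrt{\sigma/(rd)}\,G_1,\ Y_2+\sqrt{\sigma/d}\,G_2\Big),
$$
and let $\nu$ be the same law with $Y_1=0$ and $Y_2=0$. The relative entropy of $\nu_M$ with respect to $\nu$ is $2rd/\sigma\leqslant2rd$.

Put $Z(A,\theta)=|\langle A,\theta_1\theta_2^*\rangle|^2$. Expanding the square gives $\int Z\,d\nu_M=f_\sigma(A,M)$. By isotropy, $\int\|\theta_1\theta_2^*\|_{\HS}^2\,d\nu_M=\E f_\sigma(A,M)\leqslant7$. Gaussian hypercontractivity for polynomials of degree two then gives
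$$
\int Z^2\,d\nu_M\leqslant81f_\sigma(A,M)^2,\qquad\int\|\theta_1\theta_2^*\|_{\HS}^4\,d\nu_M\leqslant C .
$$

Fix a sign and let $g=\log(1\pm Z/\tau+C_2Z^2/\tau^2)$. The random variable
$$
\int\exp\Big(\sum_ig(A_i,\theta)-N\log\E e^{g(A,\theta)}\Big)\,d\nu(\theta)
$$
has mean one, so it is at most $e^u$ with probability at least $1-e^{-u}$. On this event, the Donsker--Varadhan variational formula gives, for all $M$,
$$
\sum_i\int g(A_i,\theta)\,d\nu_M\leqslant N\int\log\E e^{g(A,\theta)}\,d\nu_M+2rd+u .
$$
By Lemma~\ref{trunc}, the left side is at least $\pm\tau^{-1}\sum_i\min(f_\sigma(A_i,M),\tau)$. By (i) and the inequality $\log(1+x)\leqslant x$, the integral on the right is at most $\pm\tau^{-1}\E f_\sigma(A,M)+CK^4\tau^{-2}$. Multiplying by $\tau/N$ and using both signs finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{large}}

For an $n\times m$ matrix $Z$, denote its Hermitian dilation by
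$$
\cH(Z)=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}.
$$
The following result is proved in Section 6.

\begin{theo}\label{step}
Fix $r,q$ and let $\Lambda$ be given by \eqref{LD}. There is a continuous function $\Psi\geqslant0$ on $d\times d$ Hermitian matrices, with $\Psi(0)=0$, and for each $X$ with $\Psi(X)\leqslant1$ there are an $n\times m$ matrix $W_X$ and a function $S_X\geqslant0$, depending measurably on $X$, such that $\|W_X\|_{\HS}\leqslant C/\sqrt{r\Lambda}$ and the following hold.
\begin{enumerate}
\item[(a)] If $\|V\|\leqslant1$ and $a\in\mathbb C$, then
$$
\Psi\big(X+\cH(aV)-C_0\sqrt\Lambda\,|a|^2I_d\big)\leqslant\Psi(X)+\re\big(a\langle V,W_X\rangle\big)+|a|^2S_X(V).
$$
\item[(b)] If $\Psi(\cH(Z)-\beta I_d)\leqslant1$ with $0\leqslant\beta\leqslant C_0\sqrt\Lambda$, then $|\langle Z,M\rangle|\leqslant C\sqrt{r\Lambda}$ for all $M\in\cM_r$.
\item[(c)] If a random matrix $V$ satisfies (ii) of Definition~\ref{def} in $L_p$, with $p\in\{2,4\}$, then $\|(S_X(V)-C)_+\|_{L_p}\leqslant Cd^{-9/10}$.
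\item[(d)] If $q=1$ and $\E|\langle Vx,y\rangle|^2\leqslant1/d$ for all unit vectors $x,y$, then $\E S_X(V)\leqslant C$.
\end{enumerate}
\end{theo}

\begin{proof}[Proof of Theorem~\ref{large}]
Put $V_i=A_i/(K\sqrt d)$ and $R=N/D$. Let $p=2$ under $(BSR)$ and $p=4$ under $(BSR*)$. We must bound the sum of the $\lfloor D\rfloor$ largest values of $|\langle V_i,M\rangle|^2$ by $Cr\Lambda\sqrt R$. When $\|V_i\|\leqslant1$, each value is at most $r$. We may therefore assume that $R\leqslant D^2$.

\medskip\noindent\emph{Step 1: thresholds.}
Let $b_0$ be the least integer with $2^{b_0}\geqslant128+\log R$, and put $\delta=2^{-b_0}$. Then
$$
\delta\leqslant1/128,\qquad R^\delta\leqslant e,\qquad1/\delta\leqslant C\min(\sqrt R,\log d).
$$
Let $b_1$ be the largest integer with $2^{b_1+1}\leqslant D$. For $b_0\leqslant b\leqslant b_1$ set
$$
h_b=\delta2^b,\qquad\eta_b=\Big(\frac{2^b}{e^5N}\Big)^{1+8\delta},\qquad s_b=CD^{-1/2}\eta_b^{-1/4},
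$$
and put $v=C+Cd^{-9/10}N^{(1+8\delta)/p}$. Call $V$ \emph{$b$-bad for $X$} if $\Psi(X)\leqslant1$ and either $|\langle V,W_X\rangle|>s_b$ or $S_X(V)>v$. By (i), the $L_4$ norm of $\langle V_i,W_X\rangle$ is at most $C/\sqrt D$. By this, (c) and Markov's inequality, we can choose the constants in $s_b$ and $v$ so that, for each fixed $X$,
\begin{equation}\label{bad}
\PP(V_i\text{ is $b$-bad for }X)\leqslant\eta_b .
\end{equation}

Summing a geometric series gives
$$
\sum_bh_bs_b^2\leqslant\frac{C\delta}D\sum_{b\leqslant b_1}2^b\Big(\frac N{2^b}\Big)^{1/2+4\delta}\leqslant C\delta\sqrt R .
$$
We have $D\leqslant d^{3/2}\Lambda$ if $p=2$, and $D\leqslant d^2\Lambda$ if $p=4$. In both cases $D^{(1+8\delta)/p}\leqslant d^{4/5}\Lambda$. Hence $v\leqslant C+Cd^{-1/10}\Lambda\sqrt R\leqslant C\delta\sqrt R$. We can thus fix $\lambda\geqslant2$ such that
\begin{equation}\label{lambda}
\lambda^2\leqslant C\delta\sqrt R\qquad\text{and}\qquad\frac2\lambda\Big(\sum_bh_bs_b^2\Big)^{1/2}+\frac{4v}{\lambda^2}\leqslant1 .
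\end{equation}

\medskip\noindent\emph{Step 2: the selection procedure.}
Assume $\|V_i\|\leqslant1$ for all $i$. Fix $M\in\cM_r$, put $z_i=\langle V_i,M\rangle$, and sort the indices by decreasing $|z_i|$. Let $I_b$ consist of the indices in positions $2^b,\dots,2^{b+1}-1$. Put
$$
\zeta_b=\min_{i\in I_b}|z_i|,\qquad\zeta^2=\sum_{b=b_0}^{b_1}2^b\zeta_b^2 .
$$
The sum to be bounded is at most $2r/\delta+2\zeta^2$. So it suffices to show that $\zeta^2\leqslant Cr\Lambda\sqrt R$, and we may assume $\zeta>0$.

Round $2^{b/2}\zeta_b/\zeta$ up to a number $\gamma_b\in\{0,1/N,\dots,1\}$. Then $\sum_b\gamma_b^2\leqslant4$. For $i\in I_b$, choose a fourth root of unity $\omega_i$ with $\re(\omega_iz_i)\geqslant|z_i|/\sqrt2$, and set
$$
a_i=\frac{\omega_i\gamma_b}{\lambda\sqrt{h_b}} .
$$

Start from $X=0$ and treat $b=b_0,\dots,b_1$ in turn. Scan $I_b$ in increasing order of the index $i$. If $V_i$ is $b$-bad for the current $X$, reject $i$. Otherwise accept $i$ and replace $X$ by
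$$
X+\cH(a_iV_i)-C_0\sqrt\Lambda\,|a_i|^2I_d .
$$
Pass to the next block as soon as $h_b$ indices of $I_b$ have been accepted. If $I_b$ is exhausted before that, the procedure \emph{stalls} at $b$.

Over the accepted indices we have $\sum|a_i|^2\leqslant4/\lambda^2\leqslant1$ and $\sum|a_i|s_b\leqslant\frac2\lambda(\sum_bh_bs_b^2)^{1/2}$. By (a), \eqref{lambda} and induction, $\Psi(X)\leqslant1$ at every stage. If the procedure does not stall, then (b) applies to the sum $Z$ of the accepted $a_iV_i$, and
$$
C\sqrt{r\Lambda}\geqslant\re\langle Z,M\rangle\geqslant\sum_b\frac{\sqrt{h_b}\,\gamma_b\zeta_b}{\sqrt2\,\lambda}\geqslant\frac{\sqrt\delta\,\zeta}{\sqrt2\,\lambda}.
$$
By \eqref{lambda}, this gives $\zeta^2\leqslant Cr\Lambda\sqrt R$, as required.

\medskip\noindent\emph{Step 3: the probability of stalling.}
We bound the probability that the procedure stalls for some $M$. To a stall at $b$ we attach a \emph{record}, which consists of:
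\begin{itemize}
\item the numbers $\gamma_{b'}$ for $b'\leqslant b$;
\item the accepted indices of each block $b'<b$, with their phases $\omega_i$;
\item the set $I_b$, each element being marked as rejected or, if accepted, by its phase.
\end{itemize}
Since $N+1\leqslant(eN/h)^h$ for $1\leqslant h\leqslant N$, the logarithm of the number of records is at most
\begin{align*}
\sum_{b'\leqslant b}2h_{b'}\log\frac{2eN}{h_{b'}}+2^b\log\frac{5eN}{2^b}
&\leqslant4h_b\log\frac{4eN}{h_b}+2^b\log\frac{5eN}{2^b}\\
&\leqslant2^b\Big((1+4\delta)\log\frac N{2^b}+3\Big).
\end{align*}

Fix a record. It marks at least $(1-\delta)2^b$ indices as rejected. The matrix $X$ against which each of them is tested is determined by the record and by the $V_i$ with accepted indices. Condition on the latter. By independence and \eqref{bad}, the probability that all the rejected matrices are bad is at most $\eta_b^{(1-\delta)2^b}$.

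Now $(1+8\delta)(1-\delta)\geqslant1+6\delta$. The probability of a stall at $b$, for any $M$, is therefore at most
$$
\exp\Big(-2\cdot2^b-2h_b\log\frac N{2^b}\Big)\leqslant\exp\Big(-2h_b\log\frac{eN}{h_b}\Big)\leqslant(eN)^{-2},
$$
where we used $1/\delta\geqslant1+\log(1/\delta)$. There are at most $N$ values of $b$, and the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{step}}

\subsection{Notations}
Put $\alpha=1.02$ and $T=d/(r\Lambda)$. Let $L\geqslant0$ be the least integer with $2^{\alpha^L}\geqslant T$, and define weights
$$
\kappa_j=2^{\alpha^j}\quad(0\leqslant j<L),\qquad\kappa_L=T .
$$
Call an index $j\geqslant1$ \emph{high} if $\kappa_j>T^{1/50}$ and \emph{low} otherwise. At most $C$ indices are high, and $L$ is one of them when $L\geqslant1$.

Let $J$ be the largest nonnegative integer with $4\alpha^{J+2}\leqslant q$, or $J=0$ if there is none. Then $J+1\geqslant c\log(2q)$, and so
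$$
L\leqslant C\log\log(3d/r)\leqslant C\Lambda(J+1).
$$
The barriers are $u_0=0$ and $u_{l+1}=u_l+w_l$ for $0\leqslant l<L$, where
$$
w_l=\max\Big(\kappa_l^{-1/100},\ \frac1{(J+1)\sqrt\Lambda}\Big)\ \text{ if $l+1$ is low},\qquad w_l=1\ \text{ if $l+1$ is high}.
$$
In both cases $w_l$ is at least the displayed maximum. Moreover
\begin{equation}\label{range}
u_L\leqslant C+\frac L{(J+1)\sqrt\Lambda}\leqslant C\sqrt\Lambda .
\end{equation}
Write $X=X_+-X_-$ for the decomposition into positive and negative parts. The potential is
$$
\Psi(X)=\frac1d\sum_{j=0}^L\kappa_j\Tr(X-u_jI_d)_+^2 .
$$

We can already prove (b). For $M\in\cM_r$, the matrix $B=\cH(M)_+$ satisfies $\|B\|_{\HS}=1$, $\Tr B\leqslant\sqrt r$ and $\re\langle Z,M\rangle=\Tr(\cH(Z)B)$. If $X=\cH(Z)-\beta I_d$ and $\Psi(X)\leqslant1$, then $\Tr(X-u_LI_d)_+^2\leqslant d/T=r\Lambda$. Therefore
$$
\re\langle Z,M\rangle\leqslant(u_L+\beta)\sqrt r+\sqrt{r\Lambda}\leqslant C\sqrt{r\Lambda}
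$$
by \eqref{range}. Since $\cM_r$ is invariant under multiplication by phases, (b) follows.

\subsection{Finding the shift}
The next lemma treats one barrier. It shows that a shift of order $a^2$ absorbs the interaction with the eigenvalues lying well below the barrier.

\begin{lem}\label{shift}
Let $X,H$ be Hermitian, and let $I_d=\Pi_0\succeq\dots\succeq\Pi_k$ be orthogonal projections commuting with $X$. For $l<k$, assume that $X\preceq-g_lI_d$ on the range of $\Pi_l-\Pi_{l+1}$, where $g_l>0$, and let $\theta_l\geqslant0$. If $a\geqslant0$ and $\beta\geqslant a^2\sum_{l<k}\theta_l^2/g_l$, then
\begin{multline*}
\Tr(X+aH-\beta I_d)_+^2\leqslant\Tr X_+^2+2a\Tr(X_+H)\\
+a^2\Big(\|\Pi_kH\Pi_k\|_{\HS}^2+\sum_{l<k}\Tr\big(|\Pi_lH\Pi_l|-\theta_lI_d\big)_+^2\Big).
\end{multline*}
\end{lem}

\begin{proof}
Clipping the eigenvalues to $[-\theta_l,\theta_l]$, write $\Pi_lH\Pi_l=G_l+E_l$. Both terms are supported on the range of $\Pi_l$, and
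$$
\|G_l\|\leqslant\theta_l,\qquad\|E_l\|_{\HS}^2=\Tr\big(|\Pi_lH\Pi_l|-\theta_lI_d\big)_+^2 .
$$
Put $G_l'=G_l-\Pi_{l+1}G_l\Pi_{l+1}$ and $E_l'=E_l-\Pi_{l+1}E_l\Pi_{l+1}$. Telescoping gives
$$
H=E+\sum_{l<k}G_l',\qquad\text{where }E=\Pi_kH\Pi_k+\sum_{l<k}E_l' .
$$
With $R_l=\Pi_l-\Pi_{l+1}$ we have $G_l'=R_lG_l\Pi_l+\Pi_{l+1}G_lR_l$. So for every vector $x$,
$$
a\langle G_l'x,x\rangle\leqslant2a\theta_l\|R_lx\|\,\|x\|\leqslant g_l\|R_lx\|^2+\frac{a^2\theta_l^2}{g_l}\|x\|^2 .
$$
Since $\sum_lg_lR_l\preceq X_-$, it follows that $X+aH-\beta I_d\preceq X_++aE$. By monotonicity of eigenvalues,
$$
\Tr(X+aH-\beta I_d)_+^2\leqslant\|X_++aE\|_{\HS}^2 .
$$
Now $X_+=\Pi_kX_+\Pi_k$ and $\Pi_kE_l'\Pi_k=0$, so $\Tr(X_+E)=\Tr(X_+H)$. The summands of $E$ occupy disjoint sets of blocks and are therefore orthogonal, and $\|E_l'\|_{\HS}\leqslant\|E_l\|_{\HS}$. Expanding the square gives the claim.
\end{proof}

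Let $\Psi(X)\leqslant1$ and $\|V\|\leqslant1$. Write $a=|a|\omega$ with $|\omega|=1$, and put $H=\cH(\omega V)$. For $1\leqslant l<L$, let $Q_l$ be the spectral projection of $X$ on $(u_l,\infty)$. The term $j=l-1$ of the potential gives
\begin{equation}\label{rank}
\operatorname{rank}Q_l\leqslant\frac d{\kappa_{l-1}w_{l-1}^2}\leqslant\rho_ld,\qquad\text{where }\rho_l=\kappa_{l-1}^{-0.98}.
\end{equation}

We apply Lemma~\ref{shift} to each $X-u_jI_d$, with $|a|$ in place of $a$. For $j\leqslant1$ we take $k=0$ and use $\|H\|_{\HS}^2\leqslant d$. For $j\geqslant2$ we take the chain
$$
I_d\succeq Q_{l_j}\succeq\dots\succeq Q_{j-1},\qquad l_j=\begin{cases}j-1&\text{if $j$ is high},\\\max(1,j-1-J)&\text{if $j$ is low}.\end{cases}
$$

For the projection $I_d$ we choose $\theta=1$, so that its excess term vanishes. Its gap is $u_j-u_{l_j}$. This equals $1$ if $j$ is high. If $j$ is low, it is at least $w_1\geqslant1/2$ when $l_j=1$, and at least $1/\sqrt\Lambda$ when $l_j=j-1-J$.

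For the projection $Q_l$ with $l_j\leqslant l\leqslant j-2$ we choose $\theta=\rho_l^{1/4}$. Its gap is at least $w_{l+1}$. The shift required by the lemma is thus at most
$$
|a|^2\Big(2\sqrt\Lambda+\sum_l\kappa_{l-1}^{-0.49}\kappa_{l+1}^{0.01}\Big)\leqslant C_0\sqrt\Lambda\,|a|^2
$$
for every $j$. This defines $C_0$. We multiply the resulting inequalities by $\kappa_j/d$ and add them.

\subsection{Estimating the first order term}
This term is $\Tr(G\,\cH(aV))$, where $G=\frac2d\sum_j\kappa_j(X-u_jI_d)_+$. It equals $\re(a\langle V,W_X\rangle)$, with $W_X$ twice the upper right block of $G$. Since $\Psi(X)\leqslant1$,
$$
\|W_X\|_{\HS}\leqslant4\sum_{j=0}^L\sqrt{\kappa_j/d}\leqslant C\sqrt{T/d}=\frac C{\sqrt{r\Lambda}}.
$$

\subsection{Estimating the second order term}
Project the range of $Q_l$ onto the two summands of $\mathbb C^n\oplus\mathbb C^m$, and let $P_l,P_l'$ be the orthogonal projections onto the two images. By \eqref{rank} their ranks are at most $\rho_ld$, and $Q_l\preceq P_l\oplus P_l'$. Hence
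$$
\Tr(Q_lHQ_l)^{2s}\leqslant2F_{l,s},\qquad\text{where }F_{l,s}=\Tr|P_lVP_l'|^{2s}.
$$

A pair $(j,l)$ with $l_j\leqslant l\leqslant j-2$ occurs only when $j$ is low and $J\geqslant1$. For such a pair put $s=s(j,l)=\lceil4\alpha^{j-l+1}\rceil$. Then $s\leqslant q$ by the definition of $J$, and
\begin{equation}\label{choice}
\rho_l^{s/2}\leqslant\kappa_j^{-1.96},\qquad\rho_l^{(1-s)/2}\leqslant\kappa_j^2 .
\end{equation}
Using $(|x|-\theta)_+^2\leqslant\theta^{2-2s}x^{2s}$, we obtain (a) with
$$
S_X(V)=5+\frac2d\sum_{j=2}^L\kappa_j\Big(F_{j-1,1}+\sum_{l=l_j}^{j-2}\rho_l^{(1-s)/2}F_{l,s}\Big).
$$

To prove (c), write $F_{l,s}\leqslant d\rho_l^{s+1}+\xi_{l,s}$, where $\xi_{l,s}\geqslant0$ and $\|\xi_{l,s}\|_{L_p}\leqslant\rho_l$ by (ii). We use \eqref{choice} and $\kappa_j\leqslant\kappa_{j-2}^{\alpha^2}$, where $\alpha^2=1.0404$. The deterministic parts contribute at most
$$
5+2\sum_{j=2}^L\kappa_{j-2}^{\alpha^2-1.96}+2\sum_{j\text{ low}}j\kappa_j^{-0.96}\leqslant C .
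$$
The random parts have total $L_p$ norm at most
$$
\frac2d\Big(\sum_{j=2}^L\kappa_{j-2}^{\alpha^2-0.98}+\sum_{j\text{ low}}j\kappa_j^3\Big)\leqslant\frac{CL^2T^{0.07}}d\leqslant Cd^{-9/10}.
$$

For (d), note that $q=1$ forces $J=0$, so the inner sums in $S_X$ are empty. Expanding in orthonormal bases of the ranges of $P_l$ and $P_l'$ gives $\E F_{l,1}\leqslant d\rho_l^2$. The bound on the deterministic parts then shows that $\E S_X(V)\leqslant C$. This completes the proof of Theorem~\ref{step}. \qed

\section{Sums of isotropic matrices and optimality}

\subsection{Proof of the inequality in Theorem~\ref{khintchine}}
We use Theorem~\ref{step} with $r=q=1$, so that $\Lambda\leqslant C\log\log(3d)$. Let $V_i=A_i/(K\sqrt d)$, assume $\sum|a_i|^2=1$, and fix $\lambda\geqslant1$. Put $X_0=0$ and
$$
X_i=X_{i-1}+\cH(a_iV_i/\lambda)-C_0\sqrt\Lambda\,|a_i/\lambda|^2I_d .
$$
Stop at the first $i$ with $\Psi(X_i)>1$, or at $N$ if there is none. The first order terms in (a) have conditional mean zero. By (d), the stopped potential has expectation at most $C/\lambda^2$. Hence $\Psi(X_N)\leqslant1$ with probability at least $1-C/\lambda^2$, and (b) gives
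$$
\PP\Big(\Big\|\sum_ia_iV_i\Big\|>C\lambda\sqrt\Lambda\Big)\leqslant C/\lambda^2 .
$$
Integrating over $\lambda$ proves the inequality. \qed

\subsection{Affine maps of a finite field}
Both lower bounds come from the amenability of solvable groups, a classical obstruction to expansion \cite{LuW}. We need it in an explicit form.

Let $n$ be prime and let $g_i(x)=a_ix+b_i$, $i\leqslant k$, be invertible affine maps of $\mathbb F_n$. For $e\in\{0,1\}^k$ write $a^e=\prod_ia_i^{e_i}$. Let $\mathcal I=\{1,\dots,k\}\times\{0,1\}^k$ and $\ell=|\mathcal I|=k2^k$. For $\iota=(i,e')\in\mathcal I$ and $\chi\in\{0,1\}^{\mathcal I}$ put
$$
y_{e,\iota}=a^eb_i/a^{e'},\qquad x(e,\chi)=\sum_{\iota\in\mathcal I}\chi_\iota\,y_{e,\iota}.
$$
Let $\mu$ be the law of $x(e,\chi)$ when $(e,\chi)$ is uniform. Then $\varphi=\sqrt\mu$ is a unit vector of $\ell_2(\mathbb F_n)$.

\begin{lem}\label{folner}
For every $i\leqslant k$ we have $\sum_x\varphi(x)\varphi(g_ix)\geqslant1/4$.
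\end{lem}

\begin{proof}
Consider the event that $e_i=0$ and $\chi_{(i,e^+)}=0$, where $e^+$ is $e$ with its $i$-th coordinate changed to $1$. It has probability $1/4$. On this event $g_i(x(e,\chi))=x(e^+,\chi^+)$, where $\chi^+$ is $\chi$ with the coordinate $(i,e^+)$ changed to $1$. The map $(e,\chi)\mapsto(e^+,\chi^+)$ is injective there. It follows that $\sum_x\min(\mu(x),\mu(g_ix))\geqslant1/4$, which implies the claim.
\end{proof}

From now on $n$ is large and $k=\lfloor c\log\log n\rfloor$, with $c$ so small that
\begin{equation}\label{small}
2^{k+\ell}\leqslant n/8,\qquad(12\ell^2)^{2\ell^3}\leqslant\sqrt n .
\end{equation}

\begin{proof}[Optimality in Theorem~\ref{khintchine}]
The affine group of $\mathbb F_n$ is doubly transitive. Its representation $\pi$ on functions of mean zero is therefore irreducible, of dimension $n-1$. For independent uniform $g_i$, the matrices $A_i=\sqrt{n-1}\,\pi(g_i)$ satisfy the assumptions with $K=1$.

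By \eqref{small}, the support of $\varphi$ has at most $n/8$ points, so its projection on the constants has squared norm at most $1/8$. The remaining part $\varphi_0$ satisfies $\langle\pi(g_i)\varphi_0,\varphi_0\rangle\geqslant1/8$ by Lemma~\ref{folner}. For every choice of $g_1,\dots,g_k$, we conclude that
$$
\Big\|\frac1{\sqrt k}\sum_{i\leqslant k}A_i\Big\|\geqslant\frac{\sqrt{k(n-1)}}8\geqslant c\sqrt{n\log\log n}.\qedhere
$$
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
Modulo scalars, the Clifford group in odd prime dimension $n$ is $\mathbb F_n^2\rtimes SL_2(\mathbb F_n)$, of order $n^3(n^2-1)$. It contains the subgroup $\mathcal B$, of index $n+1$, formed by the unitaries
$$
\mathbf 1_x\longmapsto\exp\Big(\frac{2\pi\sqrt{-1}}n(\xi x^2+\xi'x)\Big)\mathbf 1_{ax+b},\qquad a\in\mathbb F_n^*,\quad b,\xi,\xi'\in\mathbb F_n .
$$
Fix representatives of the left cosets of $\mathcal B$. Up to a scalar, a uniform element is then $\Gamma B$, where $\Gamma$ is a uniform representative, $B$ is uniform in $\mathcal B$, and the two are independent.

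Let $B_1,\dots,B_k$ be independent and uniform in $\mathcal B$, with parameters $(a_i,b_i,\xi_i,\xi_i')$. Build the $y_{e,\iota}$ and $\varphi$ from their affine parts. Call the tuple \emph{aligned} if all the numbers
$$
\xi_i\,y_{e,\iota}\,y_{e,\iota'}/n\qquad\text{and}\qquad\xi_i'\,y_{e,\iota}/n
$$
are within $1/(12\ell^2)$ of an integer. Given the affine parts, this places at most $2^k\ell^2$ conditions on each $\xi_i$ and each $\xi_i'$.

Any $j$ such conditions hold for a proportion at least $(12\ell^2)^{-j}$ of $\mathbb F_n$. To see this, cut the $j$-dimensional torus into cubes of side $1/(12\ell^2)$, and take differences of elements that fall in the most popular cube. By \eqref{small}, the tuple is aligned with probability at least $(12\ell^2)^{-2\ell^3}\geqslant n^{-1/2}$.

For an aligned tuple, $(\xi_ix^2+\xi_i'x)/n$ is within $1/6$ of an integer for all $x$ in the support of $\varphi$. The corresponding phases have real part at least $1/2$, and Lemma~\ref{folner} gives
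\begin{equation}\label{aligned}
\re\langle B_i\varphi,\varphi\rangle\geqslant1/8\qquad(i\leqslant k).
\end{equation}

Now let $U_1,\dots,U_N$ be the samples. If $N<n$, then for any unit vector $x$ some unit vector $y$ is orthogonal to all the $U_ix$, and so $\Delta_1\geqslant1$.

Suppose $N\geqslant n$. The first $n$ samples fall independently and uniformly into the $n+1$ cosets. The expected number of cosets receiving at least $k$ of them is at least $n(2k)^{-k}/3\geqslant2n^{3/4}$. By the bounded differences inequality, there are at least $n^{3/4}$ such cosets, except with probability $\exp(-2\sqrt n)$.

Condition on the cosets of the samples, and take the first $k$ samples in each of these cosets. Their $\mathcal B$-parts form independent uniform tuples. One of these tuples is aligned, except with probability $\exp(-n^{1/4})$. If $\Gamma$ represents its coset, then \eqref{aligned} gives
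$$
\frac nN\sum_{i=1}^N|\langle U_i\varphi,\Gamma\varphi\rangle|^2\geqslant\frac{nk}{64N}.
$$
This is at least $2$ when $N\leqslant nk/128$, and then $\Delta_1\geqslant1$. \qed

\end{document}
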